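# Why Stop at the Abelianization? A Commutator Law for State Tracking by Kernel-Regime Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on running products in a finite group $G$ often learn the product modulo $[G,G]$ and then stall. We prove this behavior for stochastic gradient descent on causal Transformers of any fixed depth in the infinite-width kernel regime. We assume ReLU MLPs, a start token, uniform attention at initialization, and i.i.d. inputs. At sequence length $T$, polynomially many steps recover the abelianization at every position. For every larger budget up to $\exp(T^{1/30})$, exact accuracy on the second half of the sequence is $1/|[G,G]|+o(1)$, with near-ties broken at random. The outputs are on average nearly uniform on the correct class, although with two or more layers the model can represent the exact product. We trace the plateau to gradient cancellation, which we prove without any invariance assumption on the logits or their Jacobian. More generally, if each token also carries the right coset $Hq$ of the previous state, training refines it to $[H,H]q$ and no further. Successive rounds of training on predicted cosets therefore descend the derived series one step at a time.

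## 1 Introduction

A model that follows a program or a game must combine many updates into one current state. Products in a finite group are a standard test of this ability (Liu et al., 2023; Merrill et al., 2024). Shallow Transformers can represent such products in every solvable group (Liu et al., 2023). Training, however, often finds only part of the state.

Li et al. (2025) observe models that learn permutation parity first. Zhang and Li (2026) show how general this is. Across many groups, their Transformers track a short prefix exactly and then predict almost uniformly on the correct coset of $[G,G]$. They prove that the resulting accuracy is asymptotically optimal for predictors that ignore input order. But a causal Transformer has access to order, so this does not explain why training stops there. They leave open whether gradient cancellation causes the plateau, and what decides which cosets are selected and refined.

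We answer these questions in the kernel regime, where an infinitely wide network evolves as its linearization (Jacot et al., 2018; Chizat et al., 2019). Our model has causal attention that starts uniform, ReLU MLPs, residual connections, normalization, and a start token. It may use rotary or learned position embeddings, and it is supervised at every position.

1. **A plateau derived from training.** Stochastic gradient descent reaches the abelianization in polynomial time and, at late positions, does not pass it in stretched-exponential time. We obtain the class-size accuracy law, near-uniform outputs, a short exact prefix, and the absence of non-normal coset stages (§§3.1–3.2).
2. **Cancellation as its cause.** The population gradient that separates members of a class at position $t$ has norm $O(\exp(-t^{1/7}))$. Erasing this part of the late labels leaves population gradient descent essentially unchanged (§§3.3–4).
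3. **A law of refinement.** When the tokens carry cosets of $H$, the plateau lies at $[H,H]$. This determines the effect of input alphabets, position parity, and feedback of predicted cosets (§5).

## 2 Background and preliminaries

**Running products and tags.** Inputs $x_1,x_2,\ldots$ are i.i.d. with a law $\nu$ whose support $\Sigma$ generates a finite group $G$. The target at position $t$ is $q_t=x_1\cdots x_t$.

We allow each input to carry a *tag*. Fix a strongly connected deterministic automaton over $\Sigma$, with finite state set $S$ and start state $s_0$. If $s_i$ is its state after $i$ inputs, the model reads the token $z_i=(s_{i-1},x_i)$. A separate start token $z_0$ precedes the sequence and is not counted in its length. The standard, untagged task has $|S|=1$.

**The unresolved subgroup.** A *loop* is a word leading from $s_0$ to $s_0$. The products of loops are closed under multiplication, so they form a subgroup $H\le G$. Put
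$$K=[H,H],\qquad f=|K|.$$
A *class* is a right coset $Kq$. Without tags, $H=G$ and the classes form the abelianization.

**Features at infinite width.** We use $L$ pre-norm residual blocks with RMS normalization, each consisting of causal attention followed by a ReLU MLP. Query weights start at zero and all other weights are independent Gaussians. The width, head dimension, and number of heads tend to infinity. The ReLU kernel (Cho and Saul, 2009) is
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}=\sum_{k\ge0}\kappa_k\rho^k .$$
Its feature map on unit vectors is $\varphi(v)=\bigoplus_k\sqrt{\kappa_k}\,v^{\otimes k}$. Write $\hat v=v/\|v\|$. Independent weight matrices write into orthogonal subspaces, so the hidden states are represented by
$$h_i^0=e(z_i)\oplus\beta e'_i,\qquad a_i^\ell=\frac1{i+1}\sum_{s=0}^i\hat h_s^{\ell-1},\qquad u_i^\ell=h_i^{\ell-1}\oplus a_i^\ell,\qquad h_i^\ell=u_i^\ell\oplus\varphi(\hat u_i^\ell).\tag{1}$$
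Here $e(\cdot)$ and $e'_i$ are orthonormal families. We take $\beta=1$ with learned position embeddings and $\beta=0$ otherwise.

**The tangent kernel.** Let primes denote a second token string. In block $\ell$, put $r_{ij}=\langle\hat h_i^{\ell-1},\hat h_j'^{\,\ell-1}\rangle$ and $\rho_{ij}=\langle\hat u_i^\ell,\hat u_j'^{\,\ell}\rangle$. Starting from $\Theta^0_{ij}=\langle h_i^0,h_j'^{\,0}\rangle$, define
$$\begin{aligned}
\Gamma^\ell_{ij}&=\Theta^{\ell-1}_{ij}+\operatorname*{avg}_{s\le i,\;s'\le j}\Bigg[\frac{\Theta^{\ell-1}_{ss'}}{\|h_s^{\ell-1}\|\|h_{s'}'^{\,\ell-1}\|}+2r_{ss'}\\
&\qquad\qquad+\omega(i-s-j+s')\,r_{ij}r_{ss'}\big\langle\hat h_s^{\ell-1}-a_i^\ell,\ \hat h_{s'}'^{\,\ell-1}-a_j'^{\,\ell}\big\rangle\Bigg],\\
\Theta^\ell_{ij}&=\Gamma^\ell_{ij}+\kappa(\rho_{ij})+\kappa'(\rho_{ij})\Bigg(\rho_{ij}+\frac{\Gamma^\ell_{ij}}{\|u_i^\ell\|\|u_j'^{\,\ell}\|}\Bigg),\\
\Theta(z_{\le i},z'_{\le j})&=\frac{\langle h_i^L,h_j'^{\,L}\rangle+\Theta^L_{ij}}{\|h_i^L\|\|h_j'^{\,L}\|}.
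\end{aligned}\tag{2}$$
The term containing $\omega$ comes from training the queries. The function $\omega(k)$ is the mean of $\cos(\theta k)$ over the rotary frequencies $\theta$, and equals $1$ without rotary embeddings. We also allow $\omega=0$, which describes random queries with attention scores divided by the head dimension.

These formulas follow the usual infinite-width rules (Hron et al., 2020; Yang, 2020), and we take them as the definition of the model. Every term is a bounded positive semidefinite kernel. Let $\mathcal F$ be the reproducing kernel Hilbert space of $\Theta$. A model is a vector of logits $F\in\mathcal F^G$, with output $p_t=\operatorname{softmax}F(z_{\le t})$.

**Training and readouts.** The loss is $\mathcal L=T^{-1}\sum_{t=1}^T\mathcal L_t$, where $\mathcal L_t=\mathbb E[-\log p_t(q_t)]$. Let $y_t$ be the one-hot target and $U_t$ the uniform distribution on $Kq_t$. *Training for $n$ steps* starts from $F=0$ and repeats
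$$F\leftarrow F-\frac1{T\sqrt n}\sum_{t=1}^T(p_t-y_t)\,\Theta(z_{\le t},\cdot)$$
on fresh sequences. It returns one of the first $n$ iterates uniformly at random.

The prediction at *resolution* $\gamma>0$ is $\hat q_t=\arg\max_g\,(F_g(z_{\le t})+\gamma\zeta_g)$, where the $\zeta_g$ are independent and uniform on $[0,1]$. This is the usual argmax with near-ties broken at random. We set
$$A_{\rm exact}(t)=\Pr(\hat q_t=q_t),\qquad A_{\rm class}(t)=\Pr(\hat q_t\in Kq_t).$$
For trained models, probabilities include the randomness of training. Constants $c,C>0$ depend only on $G$, $\nu$, the tag automaton, and $L$, and may change from line to line.

## 3 Coset tracking under gradient descent

### 3.1 Training selects the commutator subgroup

**Theorem 1 (Commutator law).** Train the kernel model of §2 for $n\ge2$ steps at length $T\ge2$, and predict at resolution $1/n$. The following hold, where $1\le t\le T$.

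- **(a)** The class is learned: $A_{\rm class}(t)\ge1-T^Cn^{-1/5}$.
- **(b)** Its members remain unresolved: $\big|A_{\rm exact}(t)-A_{\rm class}(t)/f\big|\le Ct^{-1/14}\log^2n$.
- **(c)** Outputs are nearly uniform on the class:
$$\frac1T\sum_{i=1}^T\mathbb E\operatorname{TV}(p_i,U_i)^2\le\frac{C\log^7n}{T}+T^Cn^{-1/5}.$$
- **(d)** If $L\ge2$, a short prefix is tracked exactly: $A_{\rm exact}(t)\ge1-T^2C^tn^{-1/5}$.

The proof is in App. D. For a large enough constant $C$, consider any budget with $T^C\le n\le\exp(T^{1/30})$. Exact accuracy is then $1/f+o(1)$ at every $t\ge T/2$, and the average in (c) tends to zero. If $f>1$ and $L\ge2$, the longest prefix with exact accuracy at least $3/4$ has length between $c\log n$ and $C\log^{28}n$.

This is a limit of learning. For $L\ge2$, the space $\mathcal F$ contains every function on prefixes of length at most $T$ (App. D). The model can therefore represent exact tracking even for $A_5$.

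### 3.2 Predictions ignore the position within a class

Part (b) follows from a bound that does not depend on the optimizer or the loss.

**Theorem 2 (Indistinguishable class members).** For every $F\in\mathcal F^G$, resolution $\gamma>0$, position $t\ge1$, and $k\in K$, the laws of $(\hat q_t,q_t)$ and $(\hat q_t,kq_t)$ have total variation distance at most
$$Ct^{-1/14}\log^2\big(2+\|F\|/\gamma\big).$$

We prove this in App. C. Suppose a subgroup $H'$ omits some $k\in K$. The events $\hat q_t\in H'q_t$ and $\hat q_t\in H'kq_t$ are then disjoint and almost equally likely, which gives the following consequence.

**Corollary 1 (Tracked cosets are normal).** Without tags, let $t\to\infty$ with $\|F\|/\gamma\le\exp(t^{1/30})$. If $H'$ does not contain $[G,G]$, then $\Pr(\hat q_t\in H'q_t)\le1/2+o(1)$. In particular, this holds for every non-normal subgroup.

### 3.3 The learning signal cancels

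The part of the population gradient that identifies the true member of a class is
$$\Lambda_t=\mathbb E\big[(U_t-y_t)\,\Theta(z_{\le t},\cdot)\big]\in\mathcal F^G.$$
This is the Label term measured by Zhang and Li (2026). Their sufficient condition for its cancellation assumes invariance of the logits and their Jacobian. In the kernel model no such assumption is needed.

**Theorem 3 (Gradient cancellation).** For every $t\ge1$, $\|\Lambda_t\|\le C\exp(-t^{1/7})$.

**Corollary 2 (Class labels give the same trajectory).** Run population gradient descent twice from $F=0$ with step size $\eta\le c$. In the second run, replace $y_t$ by $U_t$ at all positions $t\ge t_0$. After $n$ steps, the two models differ in norm by at most $C\eta n\exp(-t_0^{1/7})$.

Both proofs are in App. C.

## 4 Why access to input order does not help

We now state the property of $\mathcal F$ behind Theorems 2 and 3. Both theorems are trivial when $f=1$ or $t$ is bounded, so assume that $f>1$ and $t$ is large.

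**Reorderings with prescribed products.** There are loops $w_k$, for $k\in K$, that share one multiset of tokens and have product $k$. We adapt a construction of Zhang and Li (2026, App. A). Write each element of $K$ as a product of commutators $ghg^{-1}h^{-1}$ in $H$, and represent every factor by a loop. Concatenate the resulting $f$ segments. To obtain $w_k$, reorder each commutator as $gg^{-1}hh^{-1}$ in every segment except the one for $k$. Let $b$ be the common length of these words.

**Sites.** For each state $s\in S$, fix a shortest word $\operatorname{ret}(s)$ leading to $s_0$. Cut the input into blocks of length $b+|S|$. Suppose a block is entered in state $s$ and begins with $\operatorname{ret}(s)\,w_k$. We call the positions of $w_k$ a *site* with *value* $k$. Given the past, each block has a site with probability at least $c$. Changing site values preserves the locations of all sites, the tokens outside them, and the probability of the word.

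Put $m=\lceil t^{2/13}\rceil$ and $N=C_0m$ for a large integer constant $C_0$. A word of length $t$ is *regular* if it has at least $m$ sites in each of $[1,N]$ and $(t/2,t]$. The first $m$ in each interval are its *early* and *late* sites. By Chernoff's bound, irregular words have probability at most $e^{-cm}$.

**Cubes and degree.** A *cube* is a set of $f^m$ regular words that differ only in their late values. We identify it with $K^m$, on which the conditional law is uniform. A function on a cube has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates.

Let $\Pi_d$ be the orthogonal projection of $L^2(\nu^t)$ onto the functions that vanish on irregular words and, on every cube, are orthogonal to all functions of degree at most $d$.

**Proposition 1 (Low degree in local reorderings).** There is $\lambda=(\log t)^C$ such that, for every $F\in\mathcal F$ and $d\ge0$,
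$$\|\Pi_dF\|_2\le C\|F\|\big(e^{-d/\lambda}+e^{-cm}\big).$$

The position of $q_t$ within its class is independent of any $m-1$ late values. A model of moderate norm can respond to each reordering, but it cannot combine all of them.

The proof, in Apps. A and B, also explains why counting remains possible. Sharp functions come from the singularity of $\kappa$ at $\rho=1$, which matters only for inputs with nearly equal features. First-layer features take polynomially many values, so such coincidences are common. Deeper features remember the order of the early sites, so coincidences there are very rare. Away from them the kernel is analytic in the late values.

## 5 From one plateau to the next

Theorem 1 reduces the effect of the alphabet and the tags to computing $H$.

| Inputs | Tag at position $i$ | $H$ | Plateau accuracy |
|---|---|---|---|
| any | none, or a fixed number of preceding inputs | $G$ | $1/\lvert[G,G]\rvert$ |
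| odd permutations in $S_4$ | parity of $i$ | $A_4$ | $1/4$ |
| $\{r,s\}$ in $D_4$ | parity of $i$ | $\langle r^2,rs\rangle$ | $1$ |
| $\{r,s,e\}$ in $D_4$ | parity of $i$ | $D_4$ | $1/2$ |
| any | right coset $H_0q_{i-1}$ | $H_0$ | $1/\lvert[H_0,H_0]\rvert$ |

Here $r$ is a quarter-turn and $s$ a reflection. The middle rows match three findings of Zhang and Li (2026): a run tracking the non-abelian quotient $S_4/V_4$, exact tracking on $\{r,s\}$, and a return to conditional accuracy $1/2$ when $e$ is added. Their models received no tags, although the successful $D_4$ models kept separate counts at odd and even positions. Our theorem shows that, in the kernel model, supplying this one feature produces all three outcomes.

The last row can be iterated using the model's own predictions. Let $G^{(0)}=G$ and $G^{(j)}=[G^{(j-1)},G^{(j-1)}]$. Round $1$ trains an untagged model. Round $j\ge2$ trains a fresh model whose tag at position $i$ is $G^{(j-1)}\hat q_{i-1}$, computed from the frozen model of round $j-1$, with $\hat q_0=e$.

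**Corollary 3 (One commutator per round).** For each fixed $M$, there are training budgets polynomial in $T$ for which the kernel model of round $M$ has the following accuracies at all $t\in[T/2,T]$. It predicts $G^{(M)}q_t$ with probability $1-o(1)$, and it predicts $q_t$ with probability $1/|G^{(M)}|+o(1)$.

The proof is in App. D. On $S_4$ the successive accuracies are $1/12$, $1/4$, and $1$. On $S_5$ they remain at $1/60$.

## 6 Related work

**Shortcuts and algebraic ceilings.** Liu et al. (2023) construct shallow Transformers for solvable groups. Shakerinava et al. (2026) and Heo et al. (2026) relate the depth of state-space models to the derived series. Zhang and Li (2026) bound the accuracy of order-blind predictors, and Sarkar et al. (2026) bound that of $k$ cascaded commutative layers by $1/|G^{(k)}|$. These results concern what a mechanism can express. Our model can express every target once $L\ge2$, and we show which subgroup training selects.

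**Learning group composition.** Marchetti et al. (2026) describe how two-layer networks acquire irreducible representations. They ask when gradient training leads Transformers to algebraic shortcuts. To our knowledge, Theorem 1 is the first derivation of the abelianization plateau from the training of a deep causal Transformer model.

**Kernels and sensitivity.** Lavie et al. (2024) use the permutation symmetry of a one-block Transformer kernel to show a preference for symmetric targets. Stacked causal blocks lack that symmetry. Hahn (2020) and Hahn and Rofin (2024) identify obstacles to sensitive functions. Sensitivity to single tokens does not separate our two cases, since parity is maximally sensitive and is learned here. Lemma 2 below is a second-order version of Hahn's influence estimate.

**Polynomial methods.** Our passage from low degree to argmax accuracy uses the rational approximation of Newman (1964), in the form used by Beigel et al. (1995). It also uses a cyclic-group version of the voting-polynomial bound of Aspnes et al. (1994). We prove the forms we need.

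## 7 Conclusion

In the kernel regime, a causal Transformer advances by one commutator step beyond the cosets supplied with its tokens. The step takes polynomial time, and the signal for any further step is stretched-exponentially small at late positions.

The results are asymptotic, and our exponents give no numerical prediction at length 100. They do not cover feature learning, attention that is non-uniform at initialization, or recurrent networks. Corollary 3 suggests that a network leaves a plateau by turning a learned coset into a feature available to later layers. Whether end-to-end training does this remains open.

## A Geometry of the features

**Basic facts.** We have $\kappa_0=1/\pi$, $\kappa_1=1/2$, and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Thus all $\kappa_k$ are nonnegative, and $\kappa_k\ge ck^{-5/2}$ for even $k\ge2$. Since $\kappa(1)=\kappa'(1)=1$, both $\kappa$ and $\kappa'$ are bounded by $1$ on the complex unit disc. Convexity gives $\kappa(\rho)\ge\rho$, so $\varphi$ is $1$-Lipschitz on the unit sphere.

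All vectors $h_i^\ell$ and $u_i^\ell$ have norm in $[1,C]$, where normalization is $1$-Lipschitz. By induction, all inner products between features of the same type are nonnegative. The vectors $u_i^1$ and $h_i^1$ depend only on $z_i$ and the token counts of $z_{\le i}$.

The features of a prefix are those at its last position. For prefixes of any lengths, define the pseudometric
$$\Delta_\ell(z,z')=\|h^0(z)-h^0(z')\|+\sum_{j=1}^\ell\|a^j(z)-a^j(z')\|.$$
It is nondecreasing in $\ell$.

**Lemma 1 (Separation and localized functions).** Let $z,z'$ be prefixes of lengths $i,j$.

1. $c\Delta_\ell(z,z')\le\|\hat u^\ell(z)-\hat u^\ell(z')\|\le C\Delta_\ell(z,z')$.
2. $\Delta_1(z,z')\ge c|i-j|/((i+1)(j+1))$. If the last tokens or the token counts differ, then $\Delta_1(z,z')\ge c(i+1)^{-2}$.
3. Suppose $L\ge2$ and $z\ne z'$ have equal token counts and agree after position $N\ge2$. Then $\Delta_2(z,z')\ge c/(iN^5\log^2N)$.
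4. For a unit vector $v$ and even $k\ge2$, the function $B_v(z)=\langle v,\hat u^\ell(z)\rangle^k/\|h^L(z)\|$ has norm at most $Ck^{5/4}$ in $\mathcal F$.

*Proof.* For (1), the upper bound holds because $\hat u^\ell$ is a Lipschitz function of $(h^0,a^1,\ldots,a^\ell)$. Conversely, the token summand of $u^\ell$ has norm one. We recover $u^\ell$ by dividing $\hat u^\ell$ by the norm of its token summand, which is at least $c$. This map is Lipschitz, and $h^0,a^1,\ldots,a^\ell$ are summands of $u^\ell$.

For (2), up to a fixed factor, the token coordinates of $a^1(z)$ are the counts divided by $i+1$. The start-token coordinate gives the first bound, and it gives the second when $i\ne j$. If $i=j$, different counts contribute at least $c/(i+1)$, and different last tokens contribute at least $1$.

For (3), the first-layer states agree after position $N$, so
$$(i+1)\big(a^2(z)-a^2(z')\big)=\sum_{s\le\min(i,N)}\big(\hat h_s^1-\hat h_s'^{\,1}\big).$$
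Choose $s$ with $z_s\ne z'_s$ and put $v=\hat u_s^1$. By (1) and (2), every other vector $\hat u^1$ of either string has inner product with $v$ in $[0,1-cN^{-4}]$. Pair the sum with $\kappa_k^{-1/2}v^{\otimes k}$, placed in the $\varphi$ summand. Take $k$ even and equal, up to rounding, to a large constant times $N^4\log N$. The result is at least $c-(2N+2)e^{-ck/N^4}\ge c/2$. The test vector has norm at most $Ck^{5/4}\le CN^5\log^2N$, which proves the claim.

For (4), the kernel $\Theta(z,z')-\langle\hat h^L(z),\hat h^L(z')\rangle$ is positive semidefinite. Hence $z\mapsto\langle w,\hat h^L(z)\rangle$ has norm at most $\|w\|$ in $\mathcal F$. Take $w=\kappa_k^{-1/2}v^{\otimes k}$ in the summand $\varphi(\hat u^\ell)$. ∎

## B Proof of Proposition 1

We first show that distances between features change by at most a constant factor across a typical cube. We then expand each nonlinearity in a power series.

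### B.1 The effect of one reordering

**Lemma 2 (Local reorderings).** Let $z,\tilde z$ lie in one cube and differ only at the late site $I$.

If $\beta=0$, choose a permutation $\sigma$ of the positions, supported on $I$, with $\tilde z_{\sigma(s)}=z_s$. Each feature of $z$ at $s$ differs from that of $\tilde z$ at $\sigma(s)$ by at most $C/t$ for $s\in I$, and by at most $C/t^2$ for $s\notin I$.

If $\beta=1$, features at the same position $s\notin I$ differ by at most $C/t$.

*Proof.* Nothing changes before $I$. Let $\beta=0$. The claim holds for $h^0$, so assume it for $h^{\ell-1}$ and hence for $\hat h^{\ell-1}$.

For $s\in I$, both $a_s^\ell$ and $\tilde a_{\sigma(s)}^\ell$ lie within $Cb/t$ of the common average over the positions before $I$. For $s$ after $I$, match the summands of the two averages using $\sigma$. The sums differ by at most $bC/t+tC/t^2$, and they are divided by $s+1\ge t/2$. Finally, $u^\ell$ and $h^\ell$ are Lipschitz functions of $(h^{\ell-1},a^\ell)$.

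For $\beta=1$, use the same induction without matching. The sums now differ by at most $2b+tC/t$. ∎

### B.2 Distances are stable across a cube

Fixing the values of some coordinates cuts a cube into *slices*. We call a nonnegative function $D$ on a cube *stable* if there are at most two coordinates such that, on each resulting slice, either $D$ is constant or
$$t^{-C}\le\min D\le\max D\le C\min D.$$

**Lemma 3 (Stable distances).** Fix a string $z'$ of length $t$. Outside a set of cubes of total probability at most $Ce^{-cm}$, all the functions
$$z\mapsto\|\hat u_i^\ell-\hat u_j^\ell\|,\qquad z\mapsto\|\hat u_i^\ell-\hat u_j'^{\,\ell}\|\qquad(1\le\ell\le L,\ 0\le i,j\le t)$$
are stable.

*Proof.* In each case below, either the distance is constant on the slices, or we prove the required inequalities for $\Delta_\ell$. The latter suffices by Lemma 1(1).

**Two positions of one string, with $\beta=0$.** The distance is zero if $i=j$ and constant if $i,j\le t/2$. Otherwise assume $i<j$ and $j>t/2$. Fix any late sites containing $i$ or $j$, so that $h_i^0$ and $h_j^0$ are constant. In every layer,
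$$a_j^\ell-a_i^\ell=\frac1{j+1}\sum_{i<s\le j}\big(\hat h_s^{\ell-1}-a_i^\ell\big).$$
Each remaining late site lies inside $(i,j)$ or is disjoint from $[i,j]$. By Lemma 2, changing it moves the sum by at most $C(j-i)/t^2$, plus $C/t$ if it lies inside.

There are at most $t$ late sites, and at most $j-i$ lie inside. Thus $\Delta_\ell$ varies by at most $C(j-i)/t^2$ on a slice. By Lemma 1(2), it is always at least $c(j-i)/t^2$.

**One position of each string, with $\beta=0$.** The distance is constant if $i\le t/2$. Otherwise fix the late site containing $i$, if there is one. Then $\hat u_i^1$ is constant on each slice, which settles $\ell=1$. For $\ell\ge2$, Lemma 2 shows that $\Delta_\ell(z_{\le i},z'_{\le j})$ varies by at most $C_1m/t^2$ on a slice. It therefore suffices that
$$\Delta_2(z_{\le i},z'_{\le j})\ge2C_1m/t^2\tag{3}$$
at the point of each slice where all other late values equal $e$.

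Condition on everything except the early and late values. The cube is then determined by the early values, which are uniform on $K^m$. Fix $i$, $j$, and the late values. By Lemma 1(3), two different early assignments give prefixes $z_{\le i}$ at $\Delta_2$-distance at least
$$\frac{c}{tN^5\log^2N}>\frac{4C_1m}{t^2},$$
where we used $m^6\log^2m=o(t)$. By the triangle inequality, at most one early assignment violates (3). A union bound over $i$, $j$, and the slice gives failure probability at most $(t+1)^2f^{1-m}\le Ce^{-cm}$.

**Learned position embeddings, $\beta=1$.** If $i\ne j$, then $1\le\Delta_\ell\le C$ for both kinds of distance. The cases that were constant above with $i=j$ remain so. Only the distance between the two strings with $i=j>t/2$ and $\ell\ge2$ is left. After fixing the late site containing $i$, Lemma 2 bounds the variation of $\Delta_\ell$ by $Cm/t$.

Since $f>1$, the alphabet has at least two letters. Except with probability $e^{-ct}$, the set $J=\{s\le t/2:z_s\ne z'_s\}$ therefore has at least $ct$ elements. This set depends only on the cube. Each $\hat u_s^1$ with $s\in J$ is at distance at least $c$ from every other vector $\hat u^1$ of either string. For a suitable even $k=O(\log t)$, the $k$th powers of the corresponding inner products are at most $t^{-3}$.

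The vector $\kappa_k^{-1/2}\sum_{s\in J}(\hat u_s^1)^{\otimes k}$ thus has norm at most $C\sqrt t\log^2t$. Its inner product with $(i+1)(a_i^2-a_i'^{\,2})$ is at least $ct$. Hence $\Delta_2\ge c/(\sqrt t\log^2t)$ throughout the cube, and this exceeds the variation. ∎

### B.3 Analytic maps preserve low degree

For a function $D$ on a cube or slice, and $\lambda\ge1$, define
$$[D]_\lambda=\min\Big\{\sum_{d=0}^me^{d/\lambda}\|D_d\|_\infty:\ D=\sum_dD_d,\ \deg D_d\le d\Big\}.$$
This is a submultiplicative norm that dominates $\|D\|_\infty$. It does not increase when $\lambda$ increases or coordinates are fixed. Moreover, $D$ is uniformly within $e^{-d/\lambda}[D]_\lambda$ of a function of degree at most $d$.

**Lemma 4 (Composition).** Suppose $\max D=\delta>0$, $\min D\ge\delta/R$, and $[D]_\lambda\le A$. Let $\Psi$ be holomorphic and bounded by $M$ on the disc $|\zeta-\delta|<\delta$, and real at its real points. Then
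$$[\Psi(D)]_{\lambda'}\le2RM,\qquad\lambda'=16R\lambda\log(16RA/\delta).$$

*Proof.* Put $E=D/\delta-1$. Then $\|E\|_\infty\le1-1/R$ and $[E]_\lambda\le2A/\delta$. Set $\varepsilon=1/(8R)$ and $d_0=2\lambda\log(2A/(\varepsilon\delta))$, so that $\lambda'=d_0/\varepsilon\ge2\lambda$.

Split an optimal decomposition of $E$ at degree $d_0$. The upper part has $[\cdot]_{2\lambda}$-norm at most $(2A/\delta)e^{-d_0/(2\lambda)}=\varepsilon$. The lower part is therefore a single function of degree at most $d_0$ and supremum norm at most $1-1/R+\varepsilon$. It follows that
$$[E]_{\lambda'}\le e^\varepsilon(1-1/R+\varepsilon)+\varepsilon\le1-\frac1{2R}.$$
By Cauchy's estimate, $\Psi(D)=\sum_kb_kE^k$ with $|b_k|\le M$. Summing the geometric series proves the claim. ∎

### B.4 Passing through the layers

Fix $z'$ and a cube on which the conclusion of Lemma 3 holds. Call a function on this cube *controlled* if $[D]_\lambda\le C$ for $\lambda=(\log t)^C$, with constants uniform over positions. Bounded numbers of sums and products preserve this property, as do averages with any number of terms.

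We show by induction that all inner products among the vectors $h_i^\ell$ and $h_j'^{\,\ell}$ are controlled. For $\ell=0$, they are bounded and have degree at most two.

Suppose the claim holds for $\ell-1$. Apply Lemma 4 to $D=\|h_i^{\ell-1}\|^2-1/2$ with $\Psi(\zeta)=(\zeta+1/2)^{-1/2}$. This shows that the inverse norms are controlled, and hence so are the inner products of the normalized states. By averaging, so are the inner products of the vectors $a^\ell$ and $u^\ell$. A second normalization shows that every inner product $\rho$ between two vectors $\hat u^\ell$ is controlled.

Now put $D=1-\rho$, which is half the squared distance between those vectors. It is stable by Lemma 3, and $D\le1$ because $\rho\ge0$. On a slice where $D$ is not constant, its maximum $\delta$ lies in $[t^{-C},1]$. The disc $|\zeta-\delta|<\delta$ lies inside $|1-\zeta|<1$. Lemma 4 therefore applies to $\kappa(1-\zeta)$ and $\kappa'(1-\zeta)$, with $M=1$ and $R\le C$. It increases $\lambda$ by a factor $O(\log t)$.

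We combine the at most $f^2$ slices using their indicators, which have degree at most two. Thus $\kappa(\rho)$ and $\kappa'(\rho)$ are controlled, and the induction is complete.

Equation (2) builds $\Theta(\cdot,z')$ from these controlled functions by sums, products, and averages, with $|\omega|\le1$. So $\Theta(\cdot,z')$ is controlled. On the exceptional cubes it is still bounded. For every $z'$ we obtain
$$\|\Pi_d\Theta(\cdot,z')\|_2\le\epsilon:=C\big(e^{-d/\lambda}+e^{-cm}\big).$$

Finally, let $F\in\mathcal F$ and $\psi=\Pi_dF$. For independent strings $z,z'$, the reproducing property gives
$$\|\psi\|_2^2=\mathbb E[\psi F]\le\|F\|\,\big(\mathbb E[\psi(z)\psi(z')\Theta(z,z')]\big)^{1/2}\le\|F\|\,\|\psi\|_2\sqrt\epsilon .$$
The last step uses $\mathbb E_z[\psi(z)\Theta(z,z')]=\mathbb E_z[\psi\,\Pi_d\Theta(\cdot,z')]$. Adjusting $\lambda$ and $c$ proves Proposition 1. ∎

## C Cancellation and accuracy

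### C.1 The Label gradient

**Proof of Theorem 3.** The running product $\alpha$ just before a site lies in $H$. Changing the site's value from $\xi$ to $\xi'$ multiplies $q_t$ on the left by $\alpha\xi'\xi^{-1}\alpha^{-1}$. Since $K$ is normal in $H$, varying one site makes $q_t$ uniform on its class.

Every coordinate of $U_t-y_t$ is therefore orthogonal, on each cube, to the functions of degree at most $m-1$. For $\|F\|\le1$, the logits are bounded, and Proposition 1 gives
$$|\langle\Lambda_t,F\rangle|=\big|\mathbb E\langle U_t-y_t,F(z_{\le t})\rangle\big|\le\sum_g\|\Pi_{m-1}F_g\|_2+Ce^{-cm}\le Ce^{-m/(\log t)^C}.$$
The theorem follows because $2/13>1/7$. ∎

**Proof of Corollary 2.** The gradients of the two losses differ by the constant vector $T^{-1}\sum_{t_0\le t\le T}\Lambda_t$. Both losses are convex with $C$-Lipschitz gradients, so a gradient step of size $\eta\le c$ is nonexpansive. Each step therefore increases the distance between the runs by at most $C\eta\exp(-t_0^{1/7})$. ∎

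### C.2 From low degree to argmax predictions

**Lemma 5 (Signs do not reveal a modular sum).** Let $r\ge2$ and let $P:(\mathbb Z/r)^m\to\mathbb R$ have degree at most $d$, where $d\ge1$. For uniform $\xi$, the probabilities $\Pr(P>0\mid\sum_i\xi_i=s)$, for $s\in\mathbb Z/r$, differ by $O_r(d/\sqrt m)$.

*Proof.* Let $\chi_a(\xi)=e^{2\pi\mathrm i\,a\cdot\xi/r}$, and let $n_j(a)$ count the coordinates of $a$ equal to $j$. Define
$$\mathcal A=\{a:\ n_0(a)>n_j(a)+d\text{ for all }j\ne0\}.$$
For uniform $a$, the difference of two counts takes any given value with probability $O_r(m^{-1/2})$. Thus, outside a fraction $O_r(d/\sqrt m)$, all counts differ pairwise by more than $d$. In that case some translate $a+j\mathbf 1$ lies in $\mathcal A$. Hence $|\mathcal A|\ge r^{m-1}(1-O_r(d/\sqrt m))$.

Let $a,a'\in\mathcal A$ and $j\ne0$. The statistic $n_0-n_j$ exceeds $d$ at $a$ and is below $-d$ at $a'+j\mathbf 1$. These two vectors therefore differ in more than $d$ coordinates, so $\mathbb E[P\chi_{a-a'-j\mathbf 1}]=0$. Expanding the indicator of $\Omega_s=\{\sum_i\xi_i=s\}$ in the characters $\chi_{j\mathbf 1}$ gives
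$$\mathbb E[P\chi_a\overline{\chi_{a'}}\mid\Omega_s]=\mathbb E[P\chi_{a-a'}].$$
The right side does not depend on $s$. The same identity for the constant function $1$ shows that the $\chi_a$, for $a\in\mathcal A$, are orthonormal on each $\Omega_s$.

Thus the operators of multiplication by $P$ on the spaces $L^2(\Omega_s)$ share a Hermitian compression of dimension $|\mathcal A|$. By eigenvalue interlacing, their numbers of positive eigenvalues differ by at most $r^{m-1}-|\mathcal A|$. These numbers count the points of $\Omega_s$ where $P>0$. ∎

**Proof of Theorem 2.** Rescale so that $\gamma=1$, and put $R=2+\|F\|$. We may assume $k\ne e$ and $\log^2R\le t^{1/14}$, since otherwise the bound is trivial.

**Approximating the logits.** Set $d=\lceil2\lambda\log(Rt)\rceil$ and $\tilde F_g=F_g-\Pi_dF_g$. Each $\tilde F_g$ has degree at most $d$ on every cube. Since $\log R=o(m)$, Proposition 1 gives $\|F_g-\tilde F_g\|_2\le Ct^{-2}$. Outside an event of probability $C/t$, all of the following hold:

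- the word is regular;
- $|F_g-\tilde F_g|\le1/t$ for all $g$;
- the numbers $F_g+\zeta_g$ differ pairwise by at least $3/t$.

Call this the good event. For a large constant $C_2$, define
$$v_{gg'}=\frac{\tilde F_g+\zeta_g-\tilde F_{g'}-\zeta_{g'}}{C_2R}\qquad(g\ne g').$$
On the good event these have the signs of the true noisy gaps, and $\delta\le|v_{gg'}|\le1$ with $\delta=1/(C_2Rt)$.

**Writing the argmax as a sign.** Define
$$Q(v)=\prod_{i=0}^{\lceil\log_2(1/\delta)\rceil}(v+2^{-i})^{2|G|},\qquad W(v)=\frac{Q(-v)}{Q(v)+Q(-v)}.$$
The denominator is positive and $W\ge0$. For $v\ge0$, each ratio $|2^{-i}-v|/(2^{-i}+v)$ is at most $1$. If $\delta\le v\le1$, one of them is at most $1/3$. Thus $W(v)\le9^{-|G|}$ on $[\delta,1]$, while $W(v)\ge1/2$ for $v\le0$.

On the good event, $\hat q_t=g$ therefore holds exactly when
$$P_g=\Big(\frac12-\sum_{g'\ne g}W(v_{gg'})\Big)\prod_{g'\ne g}\big(Q(v_{gg'})+Q(-v_{gg'})\big)$$
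is positive. For fixed noise $\zeta$, this is a polynomial in the $v_{gg'}$. On every cube its degree is at most $d'=C\lambda\log^2(Rt)$.

**Reducing to a cyclic group.** Let $Z=\langle k\rangle$. For a word in a cube, let $\xi_i$ be its $i$th late value and $\alpha_i\in H$ the running product just before that site. Let $(k_1,\ldots,k_m)\in Z^m$ act by the simultaneous replacements
$$\xi_i\mapsto\alpha_i^{-1}k_i\alpha_i\,\xi_i .$$
By induction on $i$, this sends $\alpha_i$ to $k_1\cdots k_{i-1}\alpha_i$ and $q_t$ to $k_1\cdots k_mq_t$. Since $Z$ is abelian, the conjugates $\alpha_i^{-1}k'\alpha_i$ with $k'\in Z$ are unchanged. The rule is therefore a free action of $Z^m$.

On an orbit, the $i$th late value depends only on $k_i$. So $P_g$ has degree at most $d'$ as a function on $Z^m$. Moreover, $q_t$ is uniform on one right coset of $Z$ and determines $k_1\cdots k_m$. Apply Lemma 5 on each orbit, and average over orbits and noise. For all $g,g'\in G$, conditional on regularity,
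$$\big|\Pr(P_g>0,\ q_t=g')-\Pr(P_g>0,\ kq_t=g')\big|\le Cd'/\sqrt m.$$
Summing over $g,g'$ and restoring the exceptional event bounds the total variation by
$$C\lambda\,t^{-1/13}\log^2(Rt)+C/t\le Ct^{-1/14}\log^2R.\qquad∎$$

## D Training and refinement

### D.1 Proof of Theorem 1

**Optimization bounds.** The loss is convex and nonnegative, with a $C$-Lipschitz gradient. The stochastic gradients are unbiased and have norm at most $C$. Every iterate therefore satisfies $\|F\|\le C\sqrt n$. For the returned iterate and any $F^*\in\mathcal F^G$,
$$\mathbb E\mathcal L(F)\le\mathcal L(F^*)+\frac{\|F^*\|^2+C}{2\sqrt n},\qquad\mathbb E\|\nabla\mathcal L(F)\|^2\le\frac C{\sqrt n}.\tag{4}$$
These are the standard bounds of Nemirovski et al. (2009) and Ghadimi and Lan (2013). They follow by summing the expected one-step changes of $\|F-F^*\|^2$ and of $\mathcal L(F)$, respectively.

**Part (b).** Apply Theorem 2 with $\|F\|/\gamma\le Cn^{3/2}$ to each term of
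$$A_{\rm class}(t)=\sum_{k\in K}\Pr(\hat q_t=kq_t).$$

**Counts determine the class.** We use Schreier rewriting. Let $\tau(s)$ be the product of $\operatorname{ret}(s)$, so that $\tau(s_0)=e$. To a token $(s,x)$ leading to $s'$, assign the element $\tau(s)^{-1}x\,\tau(s')$. This lies in $H$: if a word with product $g$ leads from $s_0$ to $s$, then both $g\tau(s)$ and $gx\tau(s')$ are products of loops.

The assigned elements multiply to $q_t\tau(s_t)$. Since $H/K$ is abelian, the token counts determine $Kq_t\tau(s_t)$. The last token determines $s_t$. By Lemma 1(1) and (2), the vector $\hat u_t^1$ therefore determines both $t$ and $Kq_t$.

**Part (a).** Let $Y_t$ be the set of possible values of $\hat u_t^1$. The union $Y$ of $Y_1,\ldots,Y_T$ has at most $T^C$ points, separated by at least $cT^{-2}$. Use Lemma 1(4) with $\ell=1$ and an even $k=O(T^4\log(nT))$ large enough that
$$\sum_{v\in Y\setminus\{\hat u^1(z)\}}B_v(z)\le\frac1{nT}$$
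for every possible prefix $z$ of length $1,\ldots,T$. Let $\psi_g^t$ be the sum of $B_v$ over those $v\in Y_t$ whose class contains $g$. Then $\|\psi^t\|\le T^C\log^2n$, and
$$\left|\psi_g^t(z_{\le i})-\frac{\mathbf 1\{i=t,\ g\in Kq_t\}}{\|h_i^L\|}\right|\le\frac1{nT}.$$
For any $F$, it follows that
$$\langle\nabla\mathcal L(F),\psi^t\rangle=\frac1T\sum_{i=1}^T\mathbb E\langle p_i-y_i,\psi^t(z_{\le i})\rangle\le-\frac cT\,\mathbb E[1-p_t(Kq_t)]+\frac2{nT}.$$
By Cauchy–Schwarz and (4), the trained model satisfies
$$\mathbb E[1-p_t(Kq_t)]\le CT\|\psi^t\|n^{-1/4}+C/n\le T^Cn^{-1/5}.\tag{5}$$
If the mass outside the class is below $1/(4|G|)$, the largest logit in the class exceeds every logit outside it by more than $1$. The prediction then lies in the class. Markov's inequality proves (a).

**Part (d).** By Lemma 1(1)–(3), the vector $\hat u^2$ of a prefix of length $t$ is at distance at least $c(t+1)^{-7}$ from that of any other prefix. Repeat the preceding argument with $\ell=2$. Use one function $B_v$ for each of the $|\Sigma|^t$ words of length $t$, and assign it to the exact product of that word.

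An even $k=O((t+1)^{14}(t+\log(nT)))$ gives the same error $1/(nT)$, and now $\|\psi^t\|\le C^t\log^2(nT)$. The first inequality in (5) gives $\mathbb E[1-p_t(q_t)]\le T^2C^tn^{-1/5}$. Markov's inequality proves (d).

As $k\to\infty$, these functions tend to positive multiples of the indicators of single prefixes. The restriction of $\mathcal F$ to prefixes of length at most $T$ is a finite-dimensional space, hence closed. It therefore contains every function, as claimed in §3.1.

**Part (c).** Take $F^*=T\sum_{t=1}^T\psi^t$, with the functions from part (a). Its logits are constant on classes, and the true class leads by at least $cT-1$. Thus $\mathcal L(F^*)\le\log f+Ce^{-cT}$, and (4) gives
$$\mathbb E\mathcal L(F)\le\log f+C/T+T^Cn^{-1/5}.$$
Cross-entropy is linear in the label, so for every $F$,
$$\mathcal L_t(F)=\log f+\mathbb E\operatorname{KL}(U_t\,\|\,p_t)+\langle\Lambda_t,F\rangle.$$
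For $t\ge\log^7n$, Theorem 3 and $\|F\|\le C\sqrt n$ bound the last term by $Cn^{-1/2}$ in absolute value. At the remaining positions, $\mathcal L_t\ge0$. Therefore
$$\frac1T\sum_{\log^7n\le t\le T}\mathbb E\operatorname{KL}(U_t\,\|\,p_t)\le\frac{C\log^7n}{T}+T^Cn^{-1/5}.$$
Pinsker's inequality at these positions and $\operatorname{TV}\le1$ at the others prove (c). ∎

### D.2 Proof of Corollary 3

With correct tags, round $j$ is the setting of Theorem 1 with $H=G^{(j-1)}$ and $K=G^{(j)}$. Let $n_j$ be its budget. Let $\epsilon_j$ be the probability that the actual model of round $j$ predicts a wrong class anywhere on a fresh sequence, and put $\epsilon_0=0$.

Couple the actual round with the correctly tagged round by using the same randomness. They agree unless a training sequence or the test sequence contains a wrong tag. This has probability at most $(n_j+1)\epsilon_{j-1}$. By Theorem 1(a) and a union bound over positions, there is a constant $C_3$ such that
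$$\epsilon_j\le(n_j+1)\epsilon_{j-1}+T^{C_3}n_j^{-1/5}\qquad(1\le j\le M).$$

Choose $n_M=\lceil T^{5C_3+5}\rceil$ and $n_{j-1}=n_j^7$. For large $T$, induction gives $\epsilon_j\le2T^{C_3}n_j^{-1/5}$. The coupling in round $M$ therefore fails with probability $o(1)$. Parts (a) and (b) of Theorem 1, applied to the correctly tagged round, give both conclusions. ∎
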